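\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\BO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{Tight Bounds for Ranking Long Keys\\ on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of the $n$ nodes of a clique holds $n$ keys of $\lambda$ words and must
learn their ranks among all keys. A word has $\lceil\log n\rceil$ bits, and a
link carries one word per round. Lenzen's sorting algorithm solves this task in
$\BO(\lambda)$ rounds, which is optimal for deterministic algorithms. We show
that for $4\le\lambda\le n^{\BO(1)}$ the bounded-error randomized complexity is
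$\Theta(\log\lambda/\log\log\lambda)$. Thus randomization gives an exponential
speed-up, yet constant time is impossible once keys have $\omega(\log n)$ bits.
The lower bound holds even for computing the sign of the sorting permutation.
More generally, for the same key lengths, $m\le n$ keys per node, and $B\ge1$
words per link, the complexity is
$\Theta(1+\log\lambda/\log(\beta\log\lambda))$, where $\beta=Bn/m$.
\end{abstract}

\section{Introduction \& Related Work}

The answer to a question about distributed data is often much shorter than the
data. One may then hope to find it while leaving most of the data where it is.
Sorting is a basic example. The keys may be long strings or high-precision
numbers, but the position of a key in the sorted order is a small integer. If
each machine only wants the positions of its own keys, it is not obvious that
the length of the keys should matter.

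We study this question on the congested clique, where every two of $n$ nodes
exchange $\BO(\log n)$ bits per round. Following randomized work on
sorting~\cite{patt-shamir}, Lenzen~\cite{lenzen} showed that $n$ keys of
$\BO(\log n)$ bits per node can be sorted deterministically in constant time.
His result covers two versions of the task. In the first, each node receives a
batch of the sorted sequence. In the second, which we call \emph{ranking}, each
node learns the positions of its input keys.

Section~6 of~\cite{lenzen} handles keys of $\lambda$ words by splitting them into
several messages, which takes $\BO(\lambda)$ rounds. It argues that this is
optimal for both versions, because nodes have to communicate their keys. This is
true for the first version and for deterministic ranking. As we will see, it
fails for randomized ranking. Later, Golan and Kraus~\cite{golan} ranked strings
of any length in constant time, provided that each node holds $\BO(n)$ words in
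total. Distributed string sorters~\cite{bingmann,kurpicz} use hashing to
communicate little more than the distinguishing prefixes of the keys, but in the
worst case these are the entire keys.

Few lower bounds are known for the model. It can simulate powerful classes of
circuits, so strong bounds for inputs of $\BO(n)$ words per node would have
consequences in circuit complexity~\cite{drucker}. For such inputs and short
outputs, even ruling out a single round takes work~\cite{robinson}.
Super-constant bounds typically count the bits that some node has to send or
receive, as for triangle listing~\cite{izumi}. Counting output bits gives nothing
for ranking, since the output of a node fits into $\BO(1)$ rounds.

\subsection*{Contribution}

We determine the randomized complexity of ranking for all polynomially bounded
key lengths, $4\le\lambda\le n^{\BO(1)}$. For $n$ keys per node and messages of
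$\Theta(\log n)$ bits, the results are as follows.
\begin{description}
\item[Algorithm:] Ranking can be solved with high probability in
$\BO(\log\lambda/\log\log\lambda)$ rounds. (Section~\ref{sec:rank})
\item[Lower bound:] Every algorithm that succeeds with probability $2/3$ needs
$\Omega(\log\lambda/\log\log\lambda)$ rounds. This holds with shared randomness,
and also if the only output is the sign of the permutation that sorts the input.
(Section~\ref{sec:lower})
\item[Related tasks:] A key of prescribed rank, or a most frequent key, can be
identified with high probability in $\BO(1)$ rounds. (Section~\ref{sec:vary})
\end{description}
Hence $\BO(\log n)$ bits is exactly the key size up to which constant-time
ranking is possible. For keys of $\Theta(\log^2n)$ bits, the example discussed
in~\cite{lenzen}, randomization reduces the number of rounds from
$\Theta(\log n)$ to $\Theta(\log\log n/\log\log\log n)$.

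We prove the first two results for any number $m\le n$ of keys per node and any
bandwidth of $B\ge1$ words. With $\beta=Bn/m$, the complexity is
\begin{equation}\label{eq:main}
\Theta\left(1+\frac{\log\lambda}{\log(\beta\log\lambda)}\right).
\end{equation}
The lower bound considers the cut around a single node. It avoids the circuit
barrier because the input of this node exceeds what it can send in one round,
though possibly by a very slowly growing factor. On the hard instances,
$\BO(\log n)$ bits per key across the cut would suffice given enough rounds. What
the proof exploits is that these bits must be chosen adaptively.

The closest earlier work concerns predecessor search.
Expression~\eqref{eq:main} has the form of one branch of the trade-off of
P\u{a}tra\c{s}cu and Thorup~\cite{patrascu}, and our hard instances follow the
recursive pattern used for that problem~\cite{ajtai,miltersen,beame,sen}. A lower
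bound of this kind for ranking can also be assembled from the communication bound
in~\cite{patrascu} and the direct product theorem of Jain, Pereszl\'enyi, and
Yao~\cite{jain}. We give a direct proof in terms of information cost. It needs
neither round elimination nor message compression, and through the embedding
of~\cite{barak,braverman} it covers the one-bit output as well.

The algorithm uses Karp--Rabin fingerprints~\cite{karp} to refine a coarse trie,
as in signature sort~\cite{andersson} and sparse suffix sorting~\cite{ikk}. This
alone leads to $\BO(\log\lambda)$ rounds. To reach the optimum, we adopt the idea
of Beame and Fich~\cite{beame} that each step should shrink either the length or
the number of the relevant keys. Their structure is built from a set that is
known in advance. Here no node knows the set, and an average key can reveal only
$\BO(1)$ words per round. We overcome this with random pivots and very short
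hashes, whose errors are detected and then repaired at constant amortized cost.

\section{Model}\label{sec:model}

We write $[k]=\{1,\ldots,k\}$ and take logarithms to base $2$. The node set is
$[n]$, where $n$ is sufficiently large. A \emph{word} has $w=\lceil\log n\rceil$
bits. In a synchronous round, each node may send a different message of $B$ words
to each other node, where $B\ge1$ is an integer. The usual congested clique has
$B\in\BO(1)$. Local computation is not restricted.

A \emph{key} is a string of $\lambda$ words, and keys are ordered
lexicographically. Throughout, $4\le\lambda\le n^\kappa$ for a constant
$\kappa\ge1$. Each node \emph{owns} $m\le n$ keys. The \emph{name} of a key
consists of its owner and its index in the owner's input. The quantity
$\beta=Bn/m\ge1$ is the bandwidth of a node in words per key and round.

Running times are worst-case, and randomized algorithms may err. \emph{With high
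probability} (w.h.p.) means with probability at least $1-n^{-\gamma}$, for any
fixed $\gamma$. Hidden constants may depend on $\kappa$ and $\gamma$. Our
algorithms use private coins only, whereas the lower bound allows shared coins.

\section{Ranking}\label{sec:rank}

This section gives a randomized algorithm for the following task.

\begin{problem}[Ranking]\label{prob:rank}
The $nm$ input keys are distinct. Each node must output, for each of its keys,
the position of that key in the sorted sequence of all keys.
\end{problem}

The algorithm also works if some nodes own fewer than $m$ keys. We return to
repeated keys in Section~\ref{sec:vary}.

\subsection{Basic Primitives}

We rely on two known results.

\begin{theorem}[Lenzen~{\cite[Theorem~3.7]{lenzen}}]\label{thm:route}
If each node is the source and the destination of at most $n$ messages of
$\BO(\log n)$ bits, a deterministic algorithm delivers them in $\BO(1)$ rounds.
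It forwards the contents of the messages without inspecting them.
\end{theorem}

\begin{corollary}\label{cor:route}
For any constant $C$, an exchange in which each node sends and receives at most
$CBn$ words takes $\BO(1)$ rounds.
\end{corollary}
\begin{proof}
Cut the data for each pair of source and destination into packets of
$\lceil C\rceil B$ words, and send the remainder directly. Each node sends and
receives at most $n$ full packets. Route them by Theorem~\ref{thm:route}, spending
$\BO(1)$ rounds on each of its rounds.
\end{proof}

\begin{theorem}[Columnsort, Leighton~\cite{leighton}]\label{thm:column}
For every integer $s\ge1$, one can sort $2s^3$ items in four layers, each of which
sorts disjoint groups of at most $2s^2$ items. The positions of the groups and
the permutations applied between layers do not depend on the input.
\end{theorem}

In a \emph{group task}, the keys are partitioned into groups of size at most
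$\sqrt n$. Each group has a \emph{referee}, a node that knows the names of its
keys. Each node referees $\BO(m+\sqrt n)$ keys in total. The goal is that every
referee learns the order of the keys within each of its groups.

\begin{lemma}\label{lem:groups}
Problem~\ref{prob:rank} reduces to $\BO(1)$ group tasks and $\BO(1)$ further
rounds.
\end{lemma}
\begin{proof}
After padding with dummy items $+\infty$, Theorem~\ref{thm:column} sorts $N$ items
using $\BO(N)$ positions and groups of size $\BO(N^{2/3})$. Start with $N=nm$ and
apply it recursively, to depth four. This gives $\BO(1)$ layers with $\BO(nm)$
positions each, and groups of size $\BO(n^{32/81})\le\sqrt n$. Assigning the
groups of a layer greedily to referees gives each node $\BO(m+\sqrt n)$ positions.

We move only names through this network. Each layer is a group task, in which the
referees handle dummies locally. By Corollary~\ref{cor:route}, it takes $\BO(1)$
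rounds to pass the names to the next layer or, at the end, to report their
positions to the owners.
\end{proof}

\subsection{Sorting a Group}

A referee learns about a key by sending requests to its owner. We first describe
these conversations and count the words in them. They are scheduled in
Section~\ref{sec:all}.

Fix a prime $p$ that is a sufficiently large polynomial in $n$. Node~$1$ draws
$\xi\in\mathbb F_p$ uniformly and announces it. The \emph{fingerprint} of a string
of words $y_1\cdots y_t$ is $\varphi(y)=\sum_i y_i\xi^i\in\mathbb F_p$. Two
different strings of the same length $t\le\lambda$ collide with probability at
most $\lambda/p$, and there are at most $n^4\lambda$ pairs of equally long
prefixes of keys. So, w.h.p., equally long prefixes have the same fingerprint only
if they are equal. We fix such a $\xi$ from now on.

For each group, the referee maintains a rooted tree whose leaves are the keys of
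the group. Each inner vertex has at least two children and carries a nonempty
interval $(s,t]$ of word positions, its \emph{window}. The following invariants
hold.
\begin{enumerate}
\item[(I1)] The first position at which two keys differ lies in the window of
their lowest common ancestor.
\item[(I2)] The window of an inner vertex lies entirely to the right of the window
of its parent.
\end{enumerate}
Initially all keys are children of a root with window $(0,\lambda]$; groups with a
single key need no work.

Each vertex other than the root has a \emph{representative}, which is a key below
it. A leaf represents itself. An inner vertex is represented by the leftmost leaf
below its second child, where children are ordered arbitrarily. The inner vertex
can be recovered from this leaf: climb until the first step up from a vertex that
is not a first child. Hence \emph{each key represents at most two vertices}.

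Consider a vertex with window $(s,t]$, and let $X$ be the set of representatives
of its children. By the invariants, keys below the same child agree up to position
$t$, and any two keys in $X$ first differ within $(s,t]$. If the window has length
one, a single word from each key in $X$ therefore orders the children. Our aim is
to reach this situation at all vertices.

Let $u\ge2$ be an integer, and cut the window at the points
$t_j=s+\lfloor j(t-s)/u\rfloor$ for $0\le j\le u$. The \emph{signature} of
$x\in X$ is
\[
\sigma(x)=\bigl(\varphi(x_1\cdots x_{t_1}),\ldots,\varphi(x_1\cdots x_{t_u})\bigr).
\]
Let $d(x,y)$ be the number of leading entries on which $\sigma(x)$ and $\sigma(y)$
agree. Distinct $x,y\in X$ have $d(x,y)=j$ for some $j<u$, and then they first
differ within $(t_j,t_{j+1}]$. Since entries are fingerprints of prefixes,
agreement in one entry implies agreement in all earlier ones.

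A signature has $\Theta(u)$ words, which in general is more than we can afford per
key. For the rest of this subsection, set
\begin{equation}\label{eq:param}
u=\max\Bigl\{2,\Bigl\lfloor\sqrt{\log\min\{\lambda,n\}}\Bigr\rfloor\Bigr\},\qquad
\rho=n^{1/u},\qquad q=\lceil\rho^2\rceil,\qquad h=\lceil\log(u^3q^2)\rceil.
\end{equation}
Then $\rho\ge2^{\sqrt{\log n}}$ and $uh\in\BO(\log n)$. We use the universal family
of functions $\psi(y)=((\alpha y+\alpha')\bmod p)\bmod 2^h$, with
$\alpha,\alpha'\in\mathbb F_p$ and $\alpha\ne0$. A member is described by $\BO(1)$
words, and two distinct field elements collide with probability at most
$2^{-h}$~\cite{carter}. Algorithm~\ref{alg:compare} uses it to compare a small
number of signatures.

\begin{algo}[Learning $d$ on a set $S\subseteq X$ with $|S|\le uq$]
\label{alg:compare}\leavevmode
\begin{enumerate}
\item Draw a fresh $\psi$. For each $x\in S$, request the \emph{sketch} obtained by
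applying $\psi$ to each entry of $\sigma(x)$. Let $d'(x,y)$ be the number of
leading entries on which two sketches agree.
\item Sort $S$ lexicographically by sketches. For all neighbors $x,y$ in this order
with $j=d'(x,y)\ge1$, request the $j^{th}$ entries of $\sigma(x)$ and $\sigma(y)$
and test them for equality.
\item If all tests succeed, return $d'$. Otherwise, request all signatures in $S$
and compute $d$ from them.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:compare}
Algorithm~\ref{alg:compare} returns $d$ on $S$. For each key it communicates
$\BO(u)$ words in the worst case and $\BO(1)$ words in expectation.
\end{lemma}
\begin{proof}
We always have $d'\ge d$. If all tests succeed, then $d=d'$ on neighbors. For
arbitrary $x,y$, the value $d'(x,y)$ is the minimum of $d'$ over the pairs of
neighbors from $x$ to $y$, while $d(x,y)$ is at least the minimum of $d$ over these
pairs. Hence $d=d'$ on all of $S$.

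A sketch has $uh$ bits, so the first two steps cost $\BO(1)$ words per key. A test
can fail only if $\psi$ collides on the first differing entries of two signatures.
This has probability at most $|S|^22^{-h}\le1/u$ and costs $\BO(u)$ words per key.
\end{proof}

For a vertex with many children, sketches are too short to compare all pairs.
Algorithm~\ref{alg:refine} then compares the keys with a sample only.

\begin{algo}[Refining a vertex with window {$(s,t]$} and $k=|X|$ children]
\label{alg:refine}\leavevmode
\begin{enumerate}
\item If $k\le uq$, run Algorithm~\ref{alg:compare} on $X$, let each key form its
own \emph{class}, and go to Step~4.
\item Choose a uniformly random set $P\subseteq X$ of $q$ \emph{pivots} and request
their signatures. For each $x\in X\setminus P$ in parallel, run
Algorithm~\ref{alg:compare} on $P\cup\{x\}$. The referee answers the requests about
pivots itself.
\item For each $x\in X\setminus P$, request entry $e(x)=1+\max_{y\in P}d(x,y)$ of
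$\sigma(x)$. The \emph{stem} of $x$ consists of the first $e(x)$ entries of
$\sigma(x)$. The stem of a pivot is its whole signature. Keys with the same stem
form a \emph{class}.
\item Replace the vertex by the compacted trie of the classes, in which the classes
of $x$ and $y$ branch at depth $d(x,y)$. A branching vertex at depth $j$ gets the
window $(t_j,t_{j+1}]$. A class with one key is identified with the old child that
the key represents. A larger class, with a stem of length $e$, becomes a vertex
with window $(t_e,t]$. Its children are the old children that its keys represent.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:refine}
Algorithm~\ref{alg:refine} can be carried out with $\BO(1)$ exchanges of requests
and answers, and it maintains (I1) and (I2). For each key in $X$ it communicates
$\BO(u)$ words in the worst case and $\BO(1)$ words in expectation.
\end{lemma}
\begin{proof}
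We first check that the referee can build the trie. If $k\le uq$, it knows $d$ on
all of $X$. Otherwise it knows all stems, since the first $e(x)-1$ entries of
$\sigma(x)$ are those of a known pivot. Suppose that the stem of a non-pivot $x$ is
a prefix of $\sigma(x')$. Then $x'$ is not a pivot, and $d(x',y)=d(x,y)$ for all
$y\in P$, so $x'$ has the same stem as $x$. Thus no stem is a proper prefix of
another, and \emph{a class consists of all keys in $X$ whose signature begins with
its stem}. In particular, the stems determine $d$ between different classes.

Now consider two keys below different old children. They first differ where the
representatives $x,y$ of these children do. If $x$ and $y$ are in different
classes, this position lies in $(t_j,t_{j+1}]$ for $j=d(x,y)$. If they share a stem
of length $e$, it lies in $(t_e,t]$. In both cases this is the window of the new
lowest common ancestor. Other pairs are unaffected, so (I1) holds. All new windows
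are contained in $(s,t]$, and depths strictly increase along each path of the trie,
so (I2) holds as well.

In Step~2, a given key becomes a pivot with probability $q/k<1/u$ and then costs
$\BO(u)$ words. Every other key takes part in one run of
Algorithm~\ref{alg:compare} and at most one further request.
Lemma~\ref{lem:compare} gives the stated bounds.
\end{proof}

In a \emph{phase}, the referee chooses representatives for the current tree and
then refines, in parallel and with independent coins, all vertices whose window has
length at least two.

\begin{lemma}\label{lem:phases}
W.h.p., after $\lceil\log\lambda/\log u\rceil+u$ phases all windows in all groups
have length one.
\end{lemma}
\begin{proof}
Consider a refinement that uses pivots. At most $uk$ nonempty subsets of $X$ consist
of all keys whose signature begins with a given nonempty string. Such a subset of
size at least $k/\rho$ contains no pivot with probability at most
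$(1-1/\rho)^q\le e^{-\rho}=n^{-\omega(1)}$. Every class with two or more keys is such
a subset and contains no pivot. There are polynomially many refinements, so w.h.p.\
in each of them all these classes have fewer than $k/\rho$ keys.

Consequently, refining a vertex with window length $\ell$ and $k$ children creates
vertices of two kinds. A branching vertex has window length at most
$\lceil\ell/u\rceil$ and at most $k$ children. A class vertex has window length at
most $\ell$ and fewer than $k/\rho$ children.

Trace a vertex with window length at least two back through the refinements that
created it, one per phase. Fewer than $\lceil\log\lambda/\log u\rceil$ of these steps
are of the first kind. As $\rho^u=n$, fewer than $u$ are of the second kind.
\end{proof}

\subsection{Ranking All Keys}\label{sec:all}

It remains to run all conversations at the same time.

\begin{theorem}\label{thm:upper}
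For $m\le n$, $B\ge1$, and $4\le\lambda\le n^\kappa$, Problem~\ref{prob:rank} can be
solved w.h.p.\ in $\BO(1+\log\lambda/\log(\beta\log\lambda))$ rounds.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:groups}, it suffices to solve a group task. In a phase, each node
deals with $\BO(m+\sqrt n)$ representatives, as owner or as referee. Once all windows
have length one, a final request of one word per representative sorts all groups.

Suppose first that $\beta<\log\lambda$, and use the parameters~\eqref{eq:param}. Fix
a node and the state at the start of a phase. The number of words that the node sends
and receives in the phase is a sum of independent contributions, one for each refined
vertex. By Lemma~\ref{lem:refine}, each is $\BO(u\sqrt n)$, and their sum has
expectation $\BO(n)$. By Chernoff's bound, the sum is $\BO(n)$ except with probability
$\exp(-\Omega(\sqrt n/u))$. Thus, by Corollary~\ref{cor:route}, w.h.p.\ every phase
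fits into a fixed constant number of rounds. Since $u\in\Theta(\sqrt{\log\lambda})$,
Lemma~\ref{lem:phases} gives $\BO(\log\lambda/\log\log\lambda)$ rounds. This is the
claimed bound, because $\log(\beta\log\lambda)\le2\log\log\lambda$.

If $\beta\ge\log\lambda$, set
$u=\min\{\lfloor\beta\rfloor,\lfloor\sqrt n\rfloor\}\ge2$ instead. To refine a vertex,
request all signatures, let each key form its own class, and apply Step~4 of
Algorithm~\ref{alg:refine}. Each node sends and receives
$\BO((m+\sqrt n)u)\subseteq\BO(Bn)$ words per phase, so a phase takes $\BO(1)$ rounds.
Only branching vertices are created, so $\lceil\log\lambda/\log u\rceil$ phases
suffice. This is $\BO(1+\log\lambda/\log\beta)$ because $\lambda\le n^\kappa$, and now
$\log(\beta\log\lambda)\le2\log\beta$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section, we show that Theorem~\ref{thm:upper} is optimal. The proof also
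applies to a problem with a single output bit.

\begin{problem}[Sign]\label{prob:sign}
List the $nm$ distinct input keys in the order of their names. Node~$1$ must output
the parity of the number of inversions in this list.
\end{problem}

Throughout, Alice simulates node~$1$ and Bob simulates all other nodes. In $r$ rounds
they exchange at most $2rnBw=2r\beta wm$ bits.

For comparison, we spell out the deterministic bound indicated in~\cite{lenzen}. For
$s\in[m]$, give Alice the key $(0,s-1,y_s,1)$ and Bob the keys $(0,s-1,y'_s,0)$ and
$(0,s-1,y'_s,2)$, where $y_s$ and $y'_s$ have $\lambda-3$ words. Bob's other keys begin
with the word~$1$. Alice's ranks tell her whether $y_s=y'_s$ for all $s$. Deciding this
equality deterministically takes $m(\lambda-3)w$ bits, so $r\ge(\lambda-3)/(2\beta)$.

\subsection{A Hard Instance for a Single Key}

Fix integers $r\ge1$ and $v\ge4$, and an even integer $u\ge2$. We use a tree in which
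two kinds of vertices alternate. A \emph{Bob vertex} of level $t\in\{0,\ldots,r\}$ is a
sequence $z\in([u]\times[v])^t$. If $t<r$, its children are the \emph{Alice vertices}
$(z,i)$ for $i\in[u]$, and the children of $(z,i)$ are the Bob vertices $(z,i,j)$ for
$j\in[v]$.

Every Alice vertex gets a label $a(z,i)\in[v]$, and every Bob vertex gets a label
$b(z)\in[u]$. All labels are uniform and independent. They define a path from the root
$z_0$ by
\[
i_t=b(z_{t-1}),\qquad j_t=a(z_{t-1},i_t),\qquad z_t=(z_{t-1},i_t,j_t)\qquad(t\in[r]).
\]
Let $i_{r+1}=b(z_r)$. The \emph{value} of the instance is $f=i_{r+1}\bmod2$.

Alice's input is $a$. Bob knows $b$ and some of Alice's labels. Let $V(z)$ be empty if
$z$ has level $r$. Otherwise, $V(z)$ consists of all Alice vertices in the subtrees
rooted at the vertices $(z,i)$ with $i<b(z)$, together with the sets $V(z,b(z),j)$ for
all $j\in[v]$. Bob's input is $Y=(b,a|_{V(z_0)})$. Following the definition along the
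path shows that
\begin{equation}\label{eq:hidden}
(z_{t-1},i)\notin V(z_0)\qquad\text{for all }t\in[r]\text{ and }i\ge i_t.
\end{equation}

\begin{lemma}\label{lem:encode}
Alice can compute a string $x$ from $a$, and Bob can compute a set $\K$ of $2v^r$
strings from $Y$, with the following properties. All strings are over $[v]$, are
distinct, and have the same length, which is at most $(2u)^r$. The number of strings in
$\K$ that are smaller than $x$ is congruent to $f$ modulo~$2$.
\end{lemma}
\begin{proof}
We define $x_z$ and $\K_z$ for all Bob vertices, from the leaves upward. At level $r$,
let $x_z$ be the single symbol $2$. Let $\K_z=\{1,4\}$ if $b(z)$ is odd, and
$\K_z=\{3,4\}$ otherwise.

At a level below $r$, the string $x_z$ has $u$ blocks. Block $i$ is the symbol $a(z,i)$
followed by $x_{(z,i,a(z,i))}$. The set $\K_z$ has one string for each $j\in[v]$ and
$y\in\K_{(z,b(z),j)}$. It consists of the first $b(z)-1$ blocks of $x_z$, then $j$, then
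$y$, padded with ones to the length of $x_z$.

By induction, $\K_z$ is determined by $b$ and $a|_{V(z)}$, and all strings are distinct.
With each level, the size of the set grows by a factor of $v$ and the length by a factor
of at most $2u$. Let $j^*=a(z,b(z))$. The strings with $j<j^*$ are smaller than $x_z$, and
their number is even. Those with $j>j^*$ are larger. Those with $j=j^*$ compare to $x_z$ as
$y$ compares to $x_{(z,b(z),j^*)}$. So the parity of the number of smaller strings is the
same at $z_0,z_1,\ldots,z_r$, and at $z_r$ it is $f$. Take $x=x_{z_0}$ and $\K=\K_{z_0}$.
\end{proof}

An \emph{$r$-round protocol} uses private coins. In each round Alice sends a message and
Bob replies, and at the end Alice guesses $f$. Let $\Pi_t$ be the transcript of the first
$t$ rounds, and let $\Pi=\Pi_r$. The protocol has \emph{information cost at most $c$} if
\[
I(a;\Pi\mid Y)\le c\qquad\text{and}\qquad I(Y;\Pi\mid a)\le c.
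\]
Write $\|\mu-U\|$ for the total variation distance between a distribution $\mu$ on $[u]$
and the uniform distribution. We use three standard facts.
\begin{enumerate}
\item[(F1)] Given the inputs, the probability of a partial transcript $\pi$ has the form
$p_\pi(a)q_\pi(Y)$. A message of Alice changes only the first factor, and a message of Bob
only the second. In particular, a message of Alice does not change the distribution of $b$
given $a$ and the transcript.
\item[(F2)] $\|\mu-U\|\le\sqrt{\log u-H(\mu)}$, by Pinsker's inequality.
\item[(F3)] If the relative entropy of $P$ with respect to $P'$ is at most $c$, every event
$E$ satisfies $P(E)\log(1/P'(E))\le c+1$. This is the data processing inequality for the
indicator of $E$.
\end{enumerate}

We measure what Alice knows after $t$ rounds about the next step of the path by
\[
\varepsilon_t=\E\,\bigl\|\operatorname{Law}(i_{t+1}\mid a,z_t,\Pi_t)-U\bigr\|.
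\]
Clearly $\varepsilon_0=0$. The idea of the next lemma is that Bob's messages can be
informative about only a short list of the $v$ possible continuations of the path. For
$j_t$ to be on this list, Alice must have said much about the label $a(z_{t-1},i_t)$. She
can do so for only a few indices $i$, and she does not know which one is $i_t$.

\begin{lemma}\label{lem:step}
Consider an $r$-round protocol of information cost at most $c$. Let $k$ and $\ell$ be
positive integers with $u\ell\le\sqrt v$. Then, for all $t\in[r]$,
\[
\varepsilon_t\le\varepsilon_{t-1}+\sqrt{\frac c\ell}+\frac ku+\frac{2(c+1)}{k\log v}.
\]
\end{lemma}
\begin{proof}
Write $\Pi_t=(\Pi',R)$, where $R$ is Bob's reply in round $t$. Let $G(z,i)$ be the
restriction of $a$ to all Alice vertices except $(z,i),(z,i+1),\ldots,(z,u)$. We split $a$
into $G=G(z_{t-1},i_t)$ and the remaining labels
\[
T=\bigl(a(z_{t-1},i)\bigr)_{i\ge i_t},
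\]
the first of which is $j_t$. Let $F=(z_{t-1},i_t,G,\Pi')$.

\medskip\noindent\emph{Step 1: given $F$, the pair $(b,R)$ is independent of $T$.}
Fix a value $(z,i,g,\pi)$ of $F$. Whether $z_{t-1}=z$ and $i_t=i$ depends only on $b$ and
$G(z,i)$. If this event holds, then by~\eqref{eq:hidden} Bob's input is a function
$Y(b,g)$. By (F1), the conditional probability of $(T,b,R)$ is therefore proportional to
\[
p_\pi(g,T)\cdot\mathbf 1[\,b\text{ and }g\text{ lead to }(z,i)\,]\;q_{\pi R}(Y(b,g)).
\]
This is a function of $T$ times a function of $(b,R)$.

\medskip\noindent\emph{Step 2: Bob is informative about a short list only.}
For $j\in[v]$, let $b_j=b(z_{t-1},i_t,j)$, so that $i_{t+1}=b_{j_t}$. For each value $\phi$
of $F$, define
\[
D_j(\phi)=\log u-H(b_j\mid R,F=\phi)\ge0.
\]
The pair $(F,R)$ is a function of $(a,z_{t-1},i_t,\Pi_t)$. Given $(a,z_{t-1},i_t)$, the
labels $b_1,\ldots,b_v$ are uniform and independent. Hence
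\begin{align*}
\E\sum_jD_j(F)&\le v\log u-H(b_1,\ldots,b_v\mid a,z_{t-1},i_t,\Pi_t)\\
&=I(b_1,\ldots,b_v;\Pi_t\mid a,z_{t-1},i_t)\;\le\;I(Y;\Pi\mid a)\;\le\;c.
\end{align*}
The second inequality follows from the chain rule, as $z_{t-1}$, $i_t$, and all $b_j$ are
functions of $(a,Y)$.

Let $\Lambda(\phi)\subseteq[v]$ consist of $\ell$ indices with the largest values
$D_j(\phi)$. For tuples $\phi=(z,i,g,\pi)$ of probability zero, let $\Lambda(\phi)=[\ell]$.

Conditioning on $(a,z_t,\Pi_t)$ is the same as conditioning on $(F,T,R)$. Fix $F$ and $T$,
and hence $j_t$. By Step~1, (F2), and Jensen's inequality, the distance in the definition of
$\varepsilon_t$ has expectation at most $\sqrt{D_{j_t}(F)}$ over $R$. If
$j_t\notin\Lambda(F)$, then $D_{j_t}(F)\le\sum_jD_j(F)/\ell$. Applying Jensen's inequality
again gives
\begin{equation}\label{eq:list}
\varepsilon_t\le\Pr[j_t\in\Lambda(F)]+\sqrt{c/\ell}.
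\end{equation}

\medskip\noindent\emph{Step 3: the path rarely continues on the list.}
Define
\[
S=\bigl\{i\in[u]:a(z_{t-1},i)\in\Lambda\bigl(z_{t-1},i,G(z_{t-1},i),\Pi'\bigr)\bigr\}.
\]
Then $j_t\in\Lambda(F)$ if and only if $i_t\in S$. Let $S^*$ consist of the $k$ largest
elements of $S$, or of all of them if $|S|<k$. If $i_t\in S$, then $i_t\in S^*$ or the event
\[
E:\quad|S\cap\{i_t,\ldots,u\}|\ge k
\]
occurs.

The set $S^*$ is a function of $(a,z_{t-1},\Pi')$. By (F1), the distribution of $i_t$ given
this triple equals its distribution given $(a,z_{t-1},\Pi_{t-1})$. Therefore
\begin{equation}\label{eq:top}
\Pr[i_t\in S^*]\le k/u+\varepsilon_{t-1}.
\end{equation}

To bound $\Pr[E]$, let $Y^+=(b,z_{t-1},i_t,G)$. It determines $Y$ and is a function of
$(a,Y)$, so the chain rule gives
\[
I(T;\Pi'\mid Y^+)\le I(a;\Pi\mid Y)\le c.
\]
The left-hand side is the relative entropy of the distribution of $(Y^+,T,\Pi')$ with respect
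to the distribution $P'$ in which $T$ and $\Pi'$ are drawn independently given $Y^+$.

Under $P'$, the entries of $T$ are uniform and independent given $(Y^+,\Pi')$. Reveal them in
the order $i=i_t,\ldots,u$. The list that decides whether $i\in S$ depends only on $Y^+$,
$\Pi'$, and the entries revealed earlier, because $G(z_{t-1},i)$ omits the labels with indices
$i,\ldots,u$. So each of these indices joins $S$ with conditional probability $\ell/v$. A union
bound over sets of $k$ indices yields $P'(E)\le(u\ell/v)^k\le v^{-k/2}$. By (F3),
\[
\Pr[E]\le\frac{2(c+1)}{k\log v}.
\]
Together with~\eqref{eq:list} and~\eqref{eq:top}, this proves the lemma.
\end{proof}

\begin{corollary}\label{cor:single}
Let $c\ge1$, $\ell=\lceil400r^2c\rceil$, $k=\lceil80rc/\log v\rceil$, and $u=20rk$. If
$u\ell\le\sqrt v$, then no $r$-round protocol of information cost at most $c$ guesses $f$ with
probability at least $2/3$.
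\end{corollary}
\begin{proof}
Each of the three increments in Lemma~\ref{lem:step} is at most $1/(20r)$, so
$\varepsilon_r\le3/20$. Regard Alice's guess as one more message. By (F1), it is independent of
$i_{r+1}$ given $(a,z_r,\Pi)$. As $u$ is even, it is correct with probability at most
$1/2+\varepsilon_r<2/3$.
\end{proof}

\subsection{Hardness for All Keys}

Node~$1$ may divide its bandwidth among its keys adaptively, or send functions of many keys. The
embedding of~\cite{barak,braverman} shows that this does not help. We include the argument to
confirm that it preserves the number of rounds.

\begin{lemma}\label{lem:sum}
Let $(a^s,Y^s)$, $s\in[m]$, be independent instances with values $f^s$. Suppose that a
deterministic $r$-round protocol exchanges $Q$ bits and lets Alice guess
$f^1\oplus\cdots\oplus f^m$ with probability at least $2/3$. Then some $r$-round protocol of
information cost at most $2Q/m+1$ guesses the value of a single instance with probability at
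least $2/3$.
\end{lemma}
\begin{proof}
Fix $s$, and let the players use their input as instance $s$. Alice samples $a^{<s}$ and $Y^{>s}$
independently of the input, and includes them in her first message. She privately samples
$a^{>s}$ given $Y^{>s}$, and Bob privately samples $Y^{<s}$ given $a^{<s}$. They now hold $m$
independent instances and run the given protocol, with transcript $\Gamma$. Bob appends the bit
$\bigoplus_{s'<s}f^{s'}$ to his last message. Alice knows $f^{s'}$ for all $s'>s$, so she obtains
a guess for $f^s$ that is correct with probability at least $2/3$.

Apart from the appended bit, which adds at most $1$ to each, the two information terms are
\begin{align*}
I(a^s;\Gamma\mid a^{<s},Y^{\ge s})&\le I(a^s;\Gamma\mid a^{<s},Y^1,\ldots,Y^m),\\
I(Y^s;\Gamma\mid a^{\le s},Y^{>s})&\le I(Y^s;\Gamma\mid a^1,\ldots,a^m,Y^{>s}).
\end{align*}
The first inequality holds because $Y^{<s}$ is independent of $a^s$ given $(a^{<s},Y^{\ge s})$,
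and the second is symmetric. By the chain rule, each right-hand side sums over $s$ to at most
$H(\Gamma)\le Q$. So for some $s$, the two terms add up to at most $2Q/m$.
\end{proof}

\begin{lemma}\label{lem:clique}
There is an absolute constant $C\ge1$ with the following property. If an integer $r\ge1$ satisfies
\[
(2\beta r)^{Cr}\le\lambda\qquad\text{and}\qquad(2\beta\log n)^{Cr}\le n,
\]
then no $r$-round algorithm solves Problem~\ref{prob:rank} or Problem~\ref{prob:sign} with
probability at least $2/3$ on every input.
\end{lemma}
\begin{proof}
Set $c=5r\beta w$ and $v=2^{\lfloor(\log n)/(2r)\rfloor}$, and choose $\ell$, $k$, and $u$ as in
Corollary~\ref{cor:single}. The second hypothesis implies $Cr\le\log n$. For large $C$ we thus have
$v\ge4$ and $\log v\ge(\log n)/(4r)$. It follows, with absolute constants, that
\[
k\in\BO(r^3\beta),\qquad u\in\BO(r^4\beta),\qquad\ell\in\BO(r^3\beta\log n).
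\]
For sufficiently large $C$, this gives
\[
u\ell\le(2\beta\log n)^{C/8}\le n^{1/(8r)}\le\sqrt v
\qquad\text{and}\qquad(2u)^r+2\le(2\beta r)^{Cr}\le\lambda.
\]
Moreover, $2v^r\le2\sqrt n\le n-1$.

Take $m$ independent instances and encode them by Lemma~\ref{lem:encode}, using one word per symbol.
Prefix the strings of instance $s$ with the two words $(0,s-1)$, and pad them to length $\lambda$.
Alice gives her $m$ keys to node~$1$ in increasing order. Bob has at most $(n-1)m$ keys. He adds
distinct keys beginning with the word~$1$ until he has exactly that many, and assigns them to the
names at nodes $2,\ldots,n$ in increasing order.

Let $N_s$ be the number of Bob's keys that are smaller than Alice's $s^{th}$ key. Each earlier instance
contributes $2v^r$ of them, so $N_s\equiv f^s\pmod2$. The rank of her key is $s+N_s$, and the number of
inversions is $\sum_sN_s$. In both problems, a correct output of node~$1$ therefore determines
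$f^1\oplus\cdots\oplus f^m$.

Suppose that an $r$-round algorithm exists. Fix its coins so that it succeeds with probability at least
$2/3$ on this distribution. Alice and Bob can simulate it in $r$ rounds with $Q\le2r\beta wm$ bits.
Lemma~\ref{lem:sum} then yields a protocol of information cost at most $4r\beta w+1\le c$, contradicting
Corollary~\ref{cor:single}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\le n$, $B\ge1$, and $4\le\lambda\le n^\kappa$. Every algorithm that solves Problem~\ref{prob:rank}
or Problem~\ref{prob:sign} with probability at least $2/3$ needs
$\Omega(1+\log\lambda/\log(\beta\log\lambda))$ rounds. This holds even with shared coins and unlimited
communication among nodes $2,\ldots,n$.
\end{theorem}
\begin{proof}
For $y\ge2$, the function $g(y)=y/\log(2\beta y)$ is increasing and satisfies $g(y)\le y$ and
$(2\beta y)^{g(y)}=2^y$. Let $y=\log\min\{\lambda,n\}$ and $r=\lfloor g(y)/C\rfloor$. If $r\ge1$, then
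\[
(2\beta r)^{Cr}\le(2\beta y)^{g(y)}\le\lambda
\qquad\text{and}\qquad(2\beta\log n)^{Cr}\le(2\beta\log n)^{g(\log n)}=n.
\]
By Lemma~\ref{lem:clique}, whose proof restricts only the links of node~$1$, at least $r+1$ rounds are
needed. This is also true if $r=0$, since the correct output of node~$1$ depends on the keys of other
nodes. Finally, $r+1\ge\max\{1,g(y)/C\}$ and
\[
g(y)\ge\frac{\log\lambda}{\kappa\log(2\beta\log\lambda)}
\ge\frac{\log\lambda}{2\kappa\log(\beta\log\lambda)}.\qedhere
\]
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove~\eqref{eq:main}. In particular, if $\lambda$
grows with $n$ and is polynomially bounded, ranking takes constant time exactly when
$\beta\ge\lambda^{\Omega(1)}$.

\section{Varying the Task}\label{sec:vary}

We close with three variants that, for short keys, are treated together with sorting in~\cite{lenzen}.
Here $m=n$ and $B=1$, and still $4\le\lambda\le n^\kappa$.

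\subsection{Repeated Keys}

Corollary~4.6 of~\cite{lenzen} allows repeated keys and asks for the index of each key among the distinct
values.

\begin{corollary}
This variant has randomized complexity $\Theta(\log\lambda/\log\log\lambda)$.
\end{corollary}
\begin{proof}
It contains Problem~\ref{prob:rank}, so Theorem~\ref{thm:lower} applies. For the upper bound, append to
each key its name and use Theorem~\ref{thm:upper}. For the key of rank $t$, send its name and the
fingerprint of its original value to node $\lceil t/n\rceil$. Each node passes its last fingerprint to the
next node. W.h.p., all nodes can then mark the ranks at which a new value begins. They announce their
numbers of marks, compute the indices, and return them to the owners. These additional steps take $\BO(1)$
rounds.
\end{proof}

\subsection{Selection and Modes}

For long keys, the other two variants are strictly easier than ranking.

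\begin{corollary}
The name of a most frequent key, and the name of the key of a given rank $t$, can be determined w.h.p.\ in
$\BO(1)$ rounds.
\end{corollary}
\begin{proof}
For the first task, replace the keys by their fingerprints and apply the constant-round algorithm for modes
from~\cite{lenzen}.

For the second, break ties by names. By Theorem~\ref{thm:upper}, we can rank $\BO(n^{3/4})$ keys per node in
$\BO(1)$ rounds. We maintain a set of \emph{candidates}, which forms an interval of the sorted order and
contains the target. Initially all keys are candidates.

In one iteration, the nodes announce how many candidates they own, and node~$1$ draws $\lceil n^{1/4}\rceil$
of them, uniformly and independently, as \emph{splitters}. Information about the $i^{th}$ splitter is
collected and announced by node~$i$. We rank the splitters together with every $\lceil\sqrt n\rceil^{th}$ key
of each node's sorted input, and announce the ranks of the splitters. For each node, this places each splitter
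in a gap of at most $\sqrt n$ of its keys. Ranking the splitters together with the keys in these gaps tells
each node how all its keys compare to all splitters. Summing the resulting counts gives the global ranks of the
splitters. If one of them is $t$, we are done. Otherwise, we keep the candidates that no splitter separates
from the target.

Suppose that an iteration starts with $M$ candidates. A fixed set of $\lceil Mn^{-1/5}\rceil$ candidates
contains no splitter with probability at most $\exp(-n^{1/20})$. Apply this to the two intervals of that size
that begin and end at the target, where they exist. W.h.p., either the target is found or at most
$2Mn^{-1/5}$ candidates remain. Hence $\BO(1)$ iterations suffice.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ajtai}
M.~Ajtai.
A Lower Bound for Finding Predecessors in Yao's Cell Probe Model.
\emph{Combinatorica}, 8(3):235--247, 1988.

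\bibitem{andersson}
A.~Andersson, T.~Hagerup, S.~Nilsson, and R.~Raman.
Sorting in Linear Time?
\emph{Journal of Computer and System Sciences}, 57(1):74--93, 1998.

\bibitem{barak}
B.~Barak, M.~Braverman, X.~Chen, and A.~Rao.
How to Compress Interactive Communication.
\emph{SIAM Journal on Computing}, 42(3):1327--1363, 2013.

\bibitem{beame}
P.~Beame and F.~E. Fich.
Optimal Bounds for the Predecessor Problem and Related Problems.
\emph{Journal of Computer and System Sciences}, 65(1):38--72, 2002.

\bibitem{bingmann}
T.~Bingmann, P.~Sanders, and M.~Schimek.
Communication-Efficient String Sorting.
arXiv:2001.08516, 2020.

\bibitem{braverman}
M.~Braverman and A.~Rao.
Information Equals Amortized Communication.
arXiv:1106.3595, 2011.

\bibitem{carter}
J.~L. Carter and M.~N. Wegman.
Universal Classes of Hash Functions.
\emph{Journal of Computer and System Sciences}, 18(2):143--154, 1979.

\bibitem{drucker}
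A.~Drucker, F.~Kuhn, and R.~Oshman.
On the Power of the Congested Clique Model.
In \emph{Proc.\ PODC}, 2014.

\bibitem{golan}
S.~Golan and M.~Kraus.
String Problems in the Congested Clique Model.
arXiv:2504.08376, 2025.

\bibitem{ikk}
T.~I, J.~K\"arkk\"ainen, and D.~Kempa.
Faster Sparse Suffix Sorting.
In \emph{Proc.\ STACS}, 2014.

\bibitem{izumi}
T.~Izumi and F.~Le~Gall.
Triangle Finding and Listing in CONGEST Networks.
In \emph{Proc.\ PODC}, 2017.

\bibitem{jain}
R.~Jain, A.~Pereszl\'enyi, and P.~Yao.
A Direct Product Theorem for Bounded-Round Public-Coin Randomized Communication Complexity.
arXiv:1201.1666, 2012.

\bibitem{karp}
R.~M. Karp and M.~O. Rabin.
Efficient Randomized Pattern-Matching Algorithms.
\emph{IBM Journal of Research and Development}, 31(2):249--260, 1987.

\bibitem{kurpicz}
F.~Kurpicz, P.~Mehnert, P.~Sanders, and M.~Schimek.
Scalable Distributed String Sorting.
arXiv:2404.16517, 2024.

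\bibitem{leighton}
T.~Leighton.
Tight Bounds on the Complexity of Parallel Sorting.
\emph{IEEE Transactions on Computers}, C-34(4):344--354, 1985.

\bibitem{lenzen}
C.~Lenzen.
Optimal Deterministic Routing and Sorting on the Congested Clique.
In \emph{Proc.\ PODC}, 2013. arXiv:1207.1852.

\bibitem{miltersen}
P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson.
On Data Structures and Asymmetric Communication Complexity.
\emph{Journal of Computer and System Sciences}, 57(1):37--49, 1998.

\bibitem{patrascu}
M.~P\u{a}tra\c{s}cu and M.~Thorup.
Time-Space Trade-Offs for Predecessor Search.
In \emph{Proc.\ STOC}, 2006. arXiv:cs/0603043.

\bibitem{patt-shamir}
B.~Patt-Shamir and M.~Teplitsky.
The Round Complexity of Distributed Sorting.
In \emph{Proc.\ PODC}, 2011.

\bibitem{robinson}
P.~Robinson.
What Can We Compute in a Single Round of the Congested Clique?
arXiv:2210.02638, 2022.

\bibitem{sen}
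P.~Sen and S.~Venkatesh.
Lower Bounds for Predecessor Searching in the Cell Probe Model.
arXiv:cs/0309033, 2003.

\end{thebibliography}
\end{document}
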